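# The exact budget threshold for minimizing the victims of malicious information in directed networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Targeted immunization; Outbreak size; Approximation threshold; Unique Games

## Abstract

Key nodes are usually chosen by optimizing a proxy, such as the spectral radius or a count of walks. We study the number of victims itself, and ask how many nodes an efficient algorithm must protect to compete with the best $k$ nodes. We consider the mean-field SIR and SIS models on directed weighted networks, at any infection rate, when each node is a source with probability at least $\eta$. For small $\eta$ the answer is $k\ln(1/\eta)$, with leading constant exactly 1, assuming the Unique Games Conjecture for the lower bound. With $\theta k\ln(1/\eta)$ nodes and $\theta>1$, our algorithm leaves at most $\theta/(\theta-1)+o(1)$ times the optimal number of victims in expectation. For $0<\theta<1$, the best achievable ratio is $\eta^{-(1-\theta)+o(1)}$. Both statements also hold for the exact Independent Cascade model when all transmission rates are at most $\eta^4$. For fixed $\eta$ and accuracy, the algorithm uses $O(N\log N)$ operations on sparse networks with bounded contact rates.

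## 1. Introduction

A rumor or a virus can be contained by protecting a few key nodes of the network that carries it. A choice of nodes is judged by the number of victims that remain. The reduction in this number is not submodular, because protecting one node may achieve nothing until several redundant routes are closed too.

Existing methods deal with this in three ways. Heuristic methods rank nodes by centrality or by message passing [1]. Proxy methods lower the spectral radius of the network [2–4]. Sampling methods optimize the outbreak size on simulated cascades, with guarantees that depend on the instance [5–7].

Our starting point is the proxy method of Zhou, Liu, Liao, Liu and Mao [8]. They replace victims by the spectral radius, and the spectral radius by the number of walks of a fixed length. They prove a $(1-1/e)$ guarantee for the number of walks destroyed, with running time $O(N\log N)$ for length 3 on sparse networks. They then count victims in simulations where 1% of the nodes start infected. This leaves open what can be guaranteed about the victims.

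We show that the initially infected fraction $\eta$, a simulation parameter in [8], decides this question. Our contributions are as follows.

- We determine the exact trade-off between budget and victims for the mean-field SIR and SIS models on directed weighted networks (Theorem 1). Under the Unique Games Conjecture, the achievable ratio changes from a power of $1/\eta$ to a constant at budget $k\ln(1/\eta)$. We find the exact exponent below this threshold.
- The main step is a lower bound that loses no constant factor (Theorem 2). It rests on a new multiscale inequality for non-reversible Gaussian correlations.
- We give a matching algorithm whose budget overhead does not depend on the network size (Theorem 3).
- We transfer both bounds to exact stochastic spreading with weak links. We also extend the algorithm, with an additive error, to exact spreading on locally tree-like networks and to undirected mean-field networks with arbitrary sources.

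Section 2 reviews earlier work. Section 3 states the problem and the threshold. Section 4 presents the algorithm, Section 5 treats further models, and Section 6 concludes. The lower bound is proved in Appendices A and B.

## 2. Related work

Earlier work falls into three classes.

**Node immunization:** NetShield [2] and its recent refinement [4] optimize an estimate of the drop in the largest eigenvalue. Saha et al. [3] approximately reach a prescribed eigenvalue with a polylogarithmic budget overhead. These results do not compare the number of victims with the optimum. Yi et al. [9] optimize supermodular bounds on SIR infections under conditions that keep the spread subcritical.

**Victim minimization:** Constant bicriteria guarantees are known for a fixed source and deterministic transmission [10]. For random transmission, Sambaturu et al. [5] and Babay et al. [6] round a sampled linear program independently. Babay et al. obtain ratio $1+\varepsilon$ with overhead $O(\varepsilon^{-1}\log N)$ when the percolated network has polynomially many paths in expectation. For general networks they obtain $O(N^{2/3})$ in both criteria. Recent sandwich methods have data-dependent ratios [7].

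Our algorithm uses the union bound over paths from [5,6], applied only to clusters that contain no source. It combines this bound with reverse sampling [11] and with the reweighting method of Clarkson [12] and Brönnimann and Goodrich [13].

**Hardness of node removal:** Under the Unique Games Conjecture (UGC) [14,15], Svensson [16] and Lee [17] ruled out constant factors for destroying cycles, long paths and short paths. We borrow their device of a cyclic counter that is cut at one position. Their analyses find a surviving path. We need the surviving growth rate, to first order.

We use the invariance principle [18] and standard decoding [19]. Two steps of Appendix A adapt known ideas: the roots-of-unity polygons of Dmitriev and Dynkin [20], and the rotation argument of Kindler and O'Donnell [21]. A proof of the UGC was announced in [22]. We keep it as a stated hypothesis.

## 3. Preliminary

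### 3.1. Symbols and notations

A network has a node set $V$ and a nonnegative matrix $A=(a_{vu})$, where $a_{vu}$ is the rate at which $u$ infects $v$. Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Symbol | Description |
|---|---|
| $N$, $M$ | Numbers of nodes and of nonzero rates |
| $d$ | Largest row sum of $A$ |
| $\eta$ | Lower bound on each node's probability of being a source |
| $S$ | Set of protected nodes |
| $F(S)$ | Expected fraction of victims |
| $\mathrm{OPT}$ | Minimum of $F(S)$ over sets of at most $k$ nodes |

### 3.2. Problem definition

Let $\sigma_v\ge0$ be the external exposure of node $v$. In the mean-field models, the infection probabilities are the least nonnegative solution of

$$p_v=0\quad(v\in S),\qquad p_v=g\Big(\sigma_v+\sum_u a_{vu}p_u\Big)\quad(v\notin S).\tag{1}$$

The choice $g(t)=1-e^{-t}$ gives the final size of SIR. The choice $g(t)=t/(1+t)$ gives the steady state of SIS [23]. We put $F(S)=\frac1N\sum_vp_v$.

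The source probability of $v$ is $g(\sigma_v)$. We assume $g(\sigma_v)\ge\eta>0$, except in Section 5.3. Both choices of $g$ are increasing and satisfy

$$g(t)\ge t(1-t),\qquad g(\sigma+t)\le g(\sigma)+t.\tag{2}$$

**Problem 1.** Victim minimization with budget overhead $\theta\ln(1/\eta)$.

*Input:* The matrix $A$, the source probabilities and an integer $k\ge1$.

*Output:* A set $S$ of at most $\theta k\ln(1/\eta)$ nodes with a small ratio $\mathbb EF(S)/\mathrm{OPT}$.

**Theorem 1.** *Fix $\theta>0$ and $\varepsilon>0$, and let $\eta$ be a sufficiently small rational constant. The following hold in both mean-field models.*

1. *If $\theta>1$, ratio $\theta/(\theta-1)+\varepsilon$ is achievable in expected time polynomial in $N$ and $d$.*
2. *If $\theta<1$, ratio $\eta^{-(1-\theta)-\varepsilon}$ is achievable in such time.*
3. *If $\theta<1$, ratio $\eta^{-(1-\theta)+\varepsilon}$ is not achievable in such time on directed networks, assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

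The proof is completed in Section 4.3. Part 3 follows from a gap between a tiny outbreak and a large one.

**Theorem 2.** *Assume the UGC. Fix $0<\varepsilon<\theta<1$, a sufficiently small rational $\eta>0$, and any $\alpha>0$. Consider directed networks with $d\le2$, all rates at most $\alpha$, and all source probabilities equal to $\eta$. In either mean-field model, it is NP-hard to distinguish the following cases.*

- *Yes: $\mathrm{OPT}\le\eta^{1-\theta-\varepsilon}$.*
- *No: $F(S)\ge\eta^{\varepsilon}$ for every $S$ with $|S|\le(\theta-\varepsilon)k\ln(1/\eta)$.*

**Proof.** See Appendices A and B. □

### 3.3. Challenge

**Performance quality:** Above the epidemic threshold, a node can be reached along exponentially many paths. A union bound over all of them gives nothing.

**Sharpness:** To obtain the constant 1, the hard networks must make every placement of the budget essentially no better than uniform thinning, unless the placement encodes a hidden solution.

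## 4. The proposed method

### 4.1. Motivation

An optimal eigenvalue need not give few victims. Take a clique on $N^{3/4}$ nodes and a disjoint star on the other nodes, with all rates 1 and all source probabilities $\eta$. For large $N$ and any budget up to $N^{3/4}/2$, the eigenvalue is minimized by protecting only clique nodes. A constant fraction of the network is then infected. Protecting the center of the star alone leaves a fraction $\eta+o(1)$.

We therefore work with the victims directly. We trace a random victim back to a source and make the first nodes on that route more likely to be protected.

### 4.2. Analysis of objective function

**Definition 1.** An *exposure model* is a random rooted digraph $H$ with finite out-degrees. Each vertex has an *owner* in $V$, and the owner of the root is uniform. Given $H$, the vertices are *sources* independently, each with probability at least $\eta$.

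For $S\subseteq V$, let $C_S$ be the subgraph reachable from the root after deleting all vertices owned by $S$. Let $F(S)$ be the probability that $C_S$ contains a source.

**Definition 2.** The *redundancy* $\delta$ of the model is the maximum over $S$ of the probability of the following event: $C_S$ has no source, and it has more than $|C_S|$ simple paths starting at the root.

**Lemma 1.** *Both mean-field models are exposure models with $\delta=0$.*

**Proof.** Let $H$ be a branching tree in which a vertex owned by $v$ is a source with probability $g(\sigma_v)$. For SIR, give this vertex an independent Poisson number of children owned by each $u$, with mean $a_{vu}$. For SIS, use the means $Ea_{vu}/(1+\sigma_v)$, with one standard exponential variable $E$ per vertex.

Suppose each child owned by $u$ leads to a source with probability $p_u$, and put $t=\sum_ua_{vu}p_u$. The parent fails to lead to a source with probability $e^{-\sigma_v-t}$ for SIR and $1/(1+\sigma_v+t)$ for SIS. Truncating at increasing depths therefore iterates (1) from zero, which converges to the least solution. A tree has exactly one path from the root to each vertex, so $\delta=0$. □

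Fix parameters $b$ and $\ell\ge1$. Let $w_v>0$ be node weights with total $W$, and write $w(X)=\sum_{v\in X}w_v$. One *round* consists of three steps.

1. Put each node $v$ in a set $R$ independently with probability $\min(1,bw_v/W)$.
2. Independently draw $H$ and its sources. Search $C_R$ breadth-first, stopping at the first source.
3. If a source is found, take the path leading to it. The *trace* $X$ is the owner set of the shortest initial segment with $w(X)\ge\ell W/b$. If there is no such segment, use the whole path.

A trace is produced with probability $\mathbb EF(R)$. Every node outside $R$ has weight below $W/b$, so

$$w(X)\le(\ell+1)W/b.\tag{3}$$

**Lemma 2.** *For any weights and any fixed $S$, the probability that a round produces a trace disjoint from $S$ is at most $(1+e^{-\ell}/\eta)F(S)+\delta$.*

**Proof.** If the trace avoids $S$, its segment lies in $C_S$. The event that $C_S$ contains a source has probability $F(S)$. The event in Definition 2 has probability at most $\delta$.

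Outside these events, $C_S$ is almost surely finite and has at most $|C_S|$ paths from the root. The segment does not end at a source, so its owner set has weight at least $\ell W/b$. Any fixed set of that weight avoids $R$ with probability at most $e^{-\ell}$. Since $R$ is independent of $H$ and its sources, the remaining probability is at most

$$e^{-\ell}\,\mathbb E\big[\,|C_S|\,;\ C_S\text{ has no source}\big].$$

Given $H$, let $s_i\ge\eta$ be the source probabilities in a finite $C_S$. Then

$$\eta|C_S|\prod_j(1-s_j)\le\sum_is_i\prod_{j\ne i}(1-s_j).$$

The right side is the probability of exactly one source, so its expectation is at most $F(S)$. □

### 4.3. The optimization algorithm

**Algorithm 1: Trace and reweight**

*Input:* An exposure model, $k$, and parameters $c>1$, $\ell\ge1$, $0<\varepsilon\le1/3$.

*Output:* A key node set $S$.

1. If $k>N/2$, return $V$.
2. Set $b=\lceil c(1+\varepsilon)k(\ell+1)\rceil$, $T=\lceil4k\ln N/(\varepsilon^2\eta)\rceil$, and $w_v=1$ for all $v$.
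3. Draw $t$ uniformly from $\{1,\dots,T\}$.
4. Perform $t-1$ rounds. After each trace $X$, multiply the weights in $X$ by $1+\varepsilon$.
5. Draw $R$ from the final weights until $|R|\le b+\sqrt{b/\varepsilon}$. Return $S=R$.

**Theorem 3.** *Algorithm 1 returns at most $b+\sqrt{b/\varepsilon}$ nodes, and*

$$\mathbb EF(S)\le(1+\varepsilon)\frac{c}{c-1}\Big[\Big(1+\varepsilon+\frac{e^{-\ell}}\eta\Big)\mathrm{OPT}+\delta\Big].\tag{4}$$

**Proof.** If $k>N/2$, then $b>N$ and $F(V)=0$. Otherwise $\mathrm{OPT}\ge\eta/2$, because the root itself may be a source.

Imagine running all $T$ rounds. Let $n_1$ count the traces, and let $n_2$ count those that meet an optimal set $S^*$. By (3), each trace raises $\ln W$ by at most $\varepsilon(\ell+1)/b$. At the end,

$$n_2\ln(1+\varepsilon)\le\sum_{v\in S^*}\ln w_v\le k\ln W\le k\ln N+\frac{k\varepsilon(\ell+1)}b\,n_1.$$

Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, we get $n_2\le2k\ln N/\varepsilon+n_1/c$. Lemma 2 bounds $\mathbb E(n_1-n_2)$. Hence

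$$\Big(1-\frac1c\Big)\frac{\mathbb En_1}{T}\le\Big(1+\frac{e^{-\ell}}\eta\Big)\mathrm{OPT}+\delta+\frac{\varepsilon\eta}2.$$

The last term is at most $\varepsilon\,\mathrm{OPT}$. The quantity $\mathbb En_1/T$ equals $\mathbb EF(R)$ for the set $R$ of a uniformly random round.

For any weights, $|R|$ has mean and variance at most $b$. By Cantelli's inequality, step 5 accepts with probability at least $1/(1+\varepsilon)$. Conditioning on acceptance therefore costs a factor of at most $1+\varepsilon$. □

Taking $c=1+1/\varepsilon$ and $\ell=\ln(1/(\varepsilon\eta))$, and then rescaling $\varepsilon$, gives

$$|S|=O\Big(\frac k\varepsilon\log\frac1{\varepsilon\eta}\Big),\qquad \mathbb EF(S)\le(1+\varepsilon)(\mathrm{OPT}+\delta).\tag{5}$$

**Lemma 3.** *In the mean-field models, Algorithm 1 uses an expected $O\big(N+M+(1+d)k\log N/(\varepsilon\eta)^2\big)$ arithmetic and sampling operations.*

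**Proof.** Build a sampling table for each row of $A$. In a round, reveal $H$ and $R$ only as the search needs them. Each unblocked vertex discovered ends the search with probability at least $\eta$, so at most $1/\eta$ are discovered in expectation. Expanding one costs $O(1+d)$ in expectation. Step 5 costs $O(N)$ in expectation. □

**Proof of Theorem 1.** Run Algorithm 1 with a small accuracy parameter $\varepsilon'$.

For part 1, take $c=\theta/(1+2\varepsilon')$ and $\ell=\ln(1/(\varepsilon'\eta))$. For part 2, take $c=1+\varepsilon'$ and $\ell=\theta\ln(1/\eta)/(1+3\varepsilon')$. In both cases $b+\sqrt{b/\varepsilon'}\le\theta k\ln(1/\eta)$ for small $\eta$. Lemma 1 and (4) give the stated ratios.

For part 3, choose $\varepsilon'<\min(\varepsilon/4,1-\theta)$ and apply Theorem 2 with parameters $\theta+\varepsilon'$ and $\varepsilon'$. The hypothetical algorithm gives $\mathbb EF(S)\le\eta^{2\varepsilon'}$ in the Yes case. In the No case, $F(S)\ge\eta^{\varepsilon'}$ always. Estimating $F(S)$ by sampling distinguishes the two with bounded error. □

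## 5. Further spreading models

### 5.1. Exact spreading with weak links

In the Independent Cascade (IC) model, $H$ has vertex set $V$. It contains each arc $v\to u$ independently with probability $1-e^{-a_{vu}}$. This is exact SIR with a fixed infectious period.

**Lemma 4.** *If all rates are at most $\alpha$, then for every $S$ the IC and mean-field SIR values of $F(S)$ differ by at most $2\alpha/\eta^2$.*

**Proof.** Generate the IC arcs from Poisson multiplicities. In both models, reveal the children of a vertex one at a time, as arrivals of a Poisson process. The two searches can be coupled until an unblocked owner appears twice.

The $i$-th and $j$-th unblocked vertices are both discovered with probability at most $(1-\eta)^{\max(i,j)-1}$. After that, the $j$-th produces a further child with the owner of the $i$-th with probability at most $\alpha$. The coupling thus fails with probability at most $\alpha\sum_{m\ge1}(2m-1)(1-\eta)^{m-1}\le2\alpha/\eta^2$. □

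For $\alpha=\eta^4$ the error is $2\eta^2$, whereas $\mathrm{OPT}\ge\eta/2$ whenever $k\le N/2$. **Theorem 1 therefore holds in full for the exact IC model with rates at most $\eta^4$.**

### 5.2. Exact spreading on locally tree-like networks

Definition 1 allows dependent arcs, so it also covers exact SIR with random infectious periods. Let $\delta_m$ be the fraction of nodes whose radius-$m$ ball in the underlying simple graph contains a cycle.

A cluster with more than $m$ vertices has no source with probability at most $(1-\eta)^m$. A smaller cluster lies in the radius-$m$ ball of the root. Thus (5) holds with $\delta\le\delta_m+e^{-\eta m}$, for all transmission probabilities. For fixed $\eta$, this error tends to zero along any locally tree-like sequence of networks.

### 5.3. Undirected networks with arbitrary sources

Let $A$ be symmetric and let $\sigma\ge0$ be arbitrary. Write $F_\sigma$ for the mean-field objective. If some $\sigma_v$ vanish, define $F_\sigma$ as the limit of $F_{\sigma+t}$ as $t\downarrow0$. For SIS with $\sigma=0$, this is the endemic prevalence.

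**Lemma 5.** *For all $S$ and $t>0$, we have $F_\sigma(S)\le F_{\sigma+t}(S)\le F_\sigma(S)+\sqrt{2t}$.*

**Proof.** By taking limits, assume $\sigma>0$. Work on $V\setminus S$. Let $p$ and $p+y$ be the two solutions, so $p>0$ and $y\ge0$. The function $\psi=g^{-1}$ has $\psi(0)=0$ and $\psi''\ge1$. Symmetry and the AM–GM inequality give

$$y^{T}Ay\le\sum_vy_v^2\frac{(Ap)_v}{p_v}\le\sum_v y_v^2\frac{\psi(p_v)}{p_v}\le\sum_vy_v^2\psi'(p_v).$$

Subtracting the two systems (1) gives $t+(Ay)_v\ge\psi'(p_v)y_v+y_v^2/2$. Multiply by $y_v$ and sum to obtain $\sum y_v^3\le2t\sum y_v$. Jensen's inequality now gives $\frac1N\sum y_v\le\sqrt{2t}$. □

For $0<\xi<1$, apply (5) to the exposures $\sigma+\xi^2/2$. This gives $O(k\varepsilon^{-1}\log(1/(\varepsilon\xi)))$ nodes with $\mathbb EF_\sigma(S)\le(1+\varepsilon)(\mathrm{OPT}+\xi)$. No assumption on the sources is needed.

## 6. Conclusion

Victims can be minimized directly, above or below the epidemic threshold, in near-linear time for fixed parameters. Under the UGC, for mean-field or weak-link spreading on directed networks, the budget overhead at which a constant ratio becomes possible is $(1+o(1))\ln(1/\eta)$. Below that overhead, our algorithm attains the best possible exponent.

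The lower bound uses directed, weighted links and is asymptotic in $\eta$. We have not determined whether undirected networks allow a smaller overhead, or whether the ratio $\theta/(\theta-1)$ is optimal.

## Appendix A. A multiscale Gaussian inequality

Symbols introduced in the appendices are local to them.

### A.1. Parameters

Fix a rational $\gamma\in(0,1/10)$, small in terms of $\varepsilon$. Let $L$ be an odd integer nearest to $\theta\ln(1/\eta)/\gamma$, and put $\rho=\lceil\ln L\rceil^{-2}$.

Define a distribution $\mu$ on $\{1,\dots,L-1\}$ by $\mu(s)=\rho/s^2$ for $s\ge2$, with the remaining mass at 1. For large $L$ we have $\mu(1)\ge\rho$, and the mean of $\mu$ is at most $1+\rho\ln L\le1+\gamma$.

For $j\in J=\{1,\dots,(L-1)/2\}$, put

$$\zeta_j=1-\sum_s\mu(s)e^{2\pi\mathrm ijs/L},\qquad d_j=\operatorname{Re}\zeta_j.$$

With $x=2\pi j/L$, we have $|\zeta_j|\le2x$. The terms with $s\le\pi/x$ and the bound $1-\cos sx\ge2s^2x^2/\pi^2$ give $d_j\ge\rho x/\pi$. Also $|1-\zeta_j|\le1$. So, with $K=\lceil2\pi/\rho\rceil$,

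$$0<d_j\le2,\qquad|\zeta_j|\le Kd_j,\qquad|\zeta_j|^2\le2d_j.\tag{A.1}$$

Set

$$n=4K,\qquad\beta=\frac{\gamma^2}{768n},\qquad B=\Big\lceil\frac{4nK^2}{\beta\gamma}\Big\rceil,\qquad\nu=\frac{4^{-B}}8.$$

We use the following step types. The weights $\omega_l$ are normalized to sum to 1.

| Type | Jump probability $t_l$ | Weight $\omega_l$ | Price $P_l$ |
|---|---|---|---|
| $l=0$ | $\nu$ | $\omega_0$ | $2n$ |
| $1\le l\le B$ | $4^l\nu/(2K^2)$ | $\beta4^{-l}\omega_0$ | $1+2\gamma$ |

All $t_l$ are at most $1/(16K^2)$. An *increment of type $l$* is drawn from $\mu$ with probability $t_l$, and is 0 otherwise. Its Fourier coefficients are $\lambda_{l,j}=1-t_l\zeta_j$. By (A.1),

$$t_ld_j\le1-|\lambda_{l,j}|^2\le2t_ld_j.\tag{A.2}$$

Let $\tau=\sum_l\omega_lt_l$. The choice of $B$ gives $\omega_0P_0t_0\le\gamma\tau$, so

$$\sum_l\omega_lP_lt_l\le(1+3\gamma)\tau.\tag{A.3}$$

Finally, $\nu/2\le\tau\le1/16$ and $B=O_\gamma(\log^8L)$. Hence $\tau=\eta^{o(1)}$ as $\eta\to0$.

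### A.2. The inequality

Let $Y\subset\mathbb R$ be finite, and let $R\ge1$ be an integer. Let $\Phi$ be a measurable map from $\mathbb C^{[R]\times J}$ to probability distributions on $Y$.

A *profile* is a vector $\lambda=(\lambda_j)_{j\in J}$ with $|\lambda_j|\le1$. Let $Z$ and $Z''$ be independent arrays of independent standard complex Gaussians, and put

$$Z'_{ij}=\lambda_jZ_{ij}+\sqrt{1-|\lambda_j|^2}\,Z''_{ij}.$$

Given the arrays, draw $y\sim\Phi(Z)$ and $y'\sim\Phi(Z')$ independently. Write $\Delta(\lambda)=y'-y$.

**Lemma 6.** *For every $\Phi$, we have $\sum_l\omega_l\,\mathbb E\min(e^{\Delta(\lambda_l)},P_l)\ge1$.*

**Proof.** We repeatedly use one coupling. For each $j$, choose unit vectors $u_j^0,u_j^1,\ldots\in\mathbb C^3$. Put $Z^r_{ij}=\sum_{h=1}^3G_{ijh}(u_j^r)_h$, with independent standard complex Gaussians $G_{ijh}$. Draw $y_r\sim\Phi(Z^r)$ independently. For $r\ne r'$, the difference $y_{r'}-y_r$ has the law of $\Delta(\lambda)$ with $\lambda_j=\langle u_j^{r'},u_j^r\rangle$. We omit the index $j$ when describing the vectors.

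Let $f(x)=\min(|x|,1)$, which is subadditive, and let $\mathcal E=\mathbb Ef(\Delta(\lambda_0))^2$.

*Step 1: every step lies on a short cycle.* Let $w=e^{2\pi\mathrm i/n}$. The triangle with vertices $1,w,\bar w$ consists of the points $1-z$ with

$$0\le\operatorname{Re}z\le1-\cos(2\pi/n),\qquad|\operatorname{Im}z|\le\cot(\pi/n)\operatorname{Re}z.$$

We have $\cot(\pi/n)\ge K$ and $1-\cos(2\pi/n)\ge1/(2K^2)$. So the triangle contains every $\lambda_{l,j}$.

Write $\lambda_{l,j}=c_0+c_1w+c_2\bar w$ as a convex combination, and take

$$u^r=(\sqrt{c_0},\sqrt{c_1}\,w^r,\sqrt{c_2}\,w^{-r}),\qquad r\in\mathbb Z_n.$$

The $n$ differences $y_{r+1}-y_r$ sum to zero, and each has the law of $\Delta(\lambda_l)$.

Let $l\ge1$. If all these differences are at most $\gamma$, the price $P_l\ge e^\gamma$ truncates none of their exponentials. The average of the exponentials is then at least 1. Hence

$$\mathbb E\min(e^{\Delta(\lambda_l)},P_l)\ge1-n\Pr[\Delta(\lambda_l)>\gamma].\tag{A.4}$$

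For $l=0$, one truncated term already makes the average at least 2. If no term is truncated, we use $e^x\ge1+x+f(x)^2/3$. Hence

$$\mathbb E\min(e^{\Delta(\lambda_0)},P_0)\ge1+\mathcal E/3.\tag{A.5}$$

It remains to show that the surplus in (A.5) pays for all the deficits in (A.4).

*Step 2: a bound over all scales for real profiles.* Define $\vartheta_j\in(0,\pi/2)$ by $\cos\vartheta_j=|\lambda_{0,j}|^2$. By (A.2),

$$\nu d_j\le\sin^2\vartheta_j\le4\nu d_j\le4^{-B},\qquad\text{so}\quad2^B\vartheta_j\le\pi/2.\tag{A.6}$$

Let $D_m=\Delta((\cos m\vartheta_j)_j)$.

With $\lambda=\lambda_{0,j}$ and $s=\sqrt{1-|\lambda|^2}$, take the vectors $(1,0,0)$, $(\lambda,s,0)$ and $(\lambda,0,s)$. They express $D_1$ as a difference of two variables with the law of $\Delta(\lambda_0)$. Thus $\mathbb Ef(D_1)^2\le4\mathcal E$.

The vectors $u^r=(\cos r\vartheta_j,\sin r\vartheta_j,0)$ express $D_m$ as a sum of $m$ variables with the law of $D_1$. If $|D_m|>\gamma/2$, their $f$-values sum to more than $\gamma/2$. The $f$-values exceeding $\gamma/(4m)$ then sum to more than $\gamma/4$. Writing $f_1=f(D_1)$, Markov's inequality gives

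$$\Pr[|D_m|>\gamma/2]\le\frac{4m}\gamma\,\mathbb E\Big[f_1\,;\ f_1>\frac\gamma{4m}\Big].$$

The sum of $1/m$ over powers of two with $m>\gamma/(4f_1)$ is at most $8f_1/\gamma$. Therefore

$$\sum_{l=1}^B4^{-l}\Pr[|D_{2^l}|>\gamma/2]\le\frac{32}{\gamma^2}\,\mathbb Ef_1^2\le\frac{128}{\gamma^2}\,\mathcal E.\tag{A.7}$$

*Step 3: one complex step is two real steps.* Fix $l\ge1$, and put $\lambda=\lambda_{l,j}$ and $r=\cos(2^l\vartheta_j)$. Choose unit vectors $u^0,u^2\in\mathbb C^2$ with $\langle u^2,u^0\rangle=\lambda$. Inverting their Gram matrix shows that the vector in $\mathbb C^2$ having inner product $r$ with both has squared norm

$$r^2\,\frac{2-2\operatorname{Re}\lambda}{1-|\lambda|^2}=\frac{r^2}{1-t_l|\zeta_j|^2/(2d_j)}.$$

This is at most 1, because (A.1) and (A.6) give

$$\frac{t_l|\zeta_j|^2}{2d_j}\le\frac{4^l\nu d_j}4\le\frac4{\pi^2}(2^l\vartheta_j)^2\le1-r^2.$$

Adding a third coordinate makes it a unit vector $u^1$. So $\Delta(\lambda_l)$ is a sum of two variables with the law of $D_{2^l}$. By (A.7),

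$$\sum_{l\ge1}\omega_l\,n\Pr[\Delta(\lambda_l)>\gamma]\le\omega_0\,\beta n\,\frac{256}{\gamma^2}\,\mathcal E=\frac{\omega_0\mathcal E}3.$$

Together with (A.4) and (A.5), this proves the lemma. □

## Appendix B. Proof of Theorem 2

### B.1. A random step on a unique game

A unique game is a biregular bipartite graph $(U,U',E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies the edge $uv$ if $\pi_{uv}(\Lambda(u))=\Lambda(v)$. The UGC [14,15] states that for every $\delta_0>0$ there is an $R$ for which the following cases are NP-hard to distinguish.

- Yes: some labeling satisfies at least a $1-\delta_0$ fraction of the edges.
- No: every labeling satisfies at most a $\delta_0$ fraction.

We choose $\delta_0$ after all constants that depend only on $\eta$, $\theta$ and $\gamma$.

The set of *states* is $\mathcal X=U'\times\mathbb Z_L^R$. A *step* $e$ consists of these random choices:

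- a uniform $u\in U$ and two independent uniform neighbors $v,v'$;
- a uniform $x\in\mathbb Z_L^R$;
- a type $l\sim\omega$ and a vector $z$ of independent increments of type $l$.

The step leads from $\xi=(v,x\circ\pi_{uv}^{-1})$ to $\xi'=(v',(x+z)\circ\pi_{uv'}^{-1})$. Both states are uniform on $\mathcal X$.

We use the following form of the invariance principle [18, Section 3]. Let $T_\epsilon$ be the noise operator that resamples each coordinate with probability $\epsilon$. For $h:\mathbb Z_L^R\to[0,1]$, expand $T_\epsilon h$ multilinearly in the characters $e^{\pm2\pi\mathrm ijx_i/L}$, $j\in J$. Let $Q$ be the result of replacing these characters by $Z_{ij}$ and $\overline{Z_{ij}}$.

*For all $L$ and $\epsilon,\epsilon'>0$ there is an $\iota>0$, independent of $R$, with this property. If every coordinate has influence at most $\iota$ on $T_\epsilon h$, then $\mathbb E\operatorname{dist}(Q,[0,1])^2\le\epsilon'$.*

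Here the influence $\operatorname{Inf}_i$ is the expected variance over coordinate $i$.

**Lemma 7.** *Fix a finite $Y\subset\mathbb R$ and $\kappa\in(0,1)$. If $\delta_0$ is small enough, then in the No case every $\varphi:\mathcal X\to Y$ satisfies*

$$\mathbb E\min\big(e^{\varphi(\xi')-\varphi(\xi)},P_l\big)\ge1-\kappa.$$

**Proof.** Let $\Phi^u(x)$ be the law of $\varphi(v,x\circ\pi_{uv}^{-1})$ for a random neighbor $v$ of $u$. The expectation equals $\mathbb E_u\operatorname{Val}(\Phi^u)$, where

$$\operatorname{Val}(\Phi)=\sum_{l,y,y'}\omega_l\min(e^{y'-y},P_l)\,\mathbb E\big[\Phi_y(x)\Phi_{y'}(x+z)\mid l\big].$$

By (A.2), $\lambda_*=\max|\lambda_{l,j}|<1$. Replacing $\Phi$ by $T_\epsilon\Phi$ changes each inner expectation by at most $\sup_m\lambda_*^m(1-(1-\epsilon)^{2m})$. This tends to zero with $\epsilon$, uniformly in $R$.

Now substitute Gaussians in $T_\epsilon\Phi_y$ to obtain $Q_y$, and replace the pair $(x,x+z)$ by a Gaussian pair with profile $\lambda_l$. The inner expectations do not change, since they depend only on the second moments of each coordinate pair. Also $\sum_yQ_y=1$.

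Put $I_i(\Phi)=\sum_y\operatorname{Inf}_i(T_\epsilon\Phi_y)$, and suppose all $I_i(\Phi)\le\iota$. By invariance, the vector $(Q_y)$ is within $2|Y|\sqrt{\epsilon'}$ in $L^2$ of its normalized positive part. Lemma 6 applies to that part. Choosing $\epsilon$ and $\epsilon'$ small therefore gives $\operatorname{Val}(\Phi)\ge1-\kappa/2$.

Since $\operatorname{Val}\ge0$, the lemma can fail only if more than a $\kappa/2$ fraction of the $u$ have a coordinate $i$ with $I_i(\Phi^u)>\iota$. Give each such $u$ the label $i$.

The functions $I_i$ are convex and at most 1, and their sum is at most $1/\epsilon$. View $\varphi(v,\cdot)$ as a map to point masses. At least an $\iota/2$ fraction of the neighbors $v$ of $u$ then have $I_{\pi_{uv}(i)}(\varphi(v,\cdot))\ge\iota/2$. Each $v$ has at most $2/(\epsilon\iota)$ coordinates this influential, and we label it with a random one. The expected fraction of satisfied edges is at least $\kappa\epsilon\iota^2/8$. This is impossible when $\delta_0$ is smaller. □

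### B.2. The network

Put $\kappa=\gamma^2\tau/20$ and $\Gamma=1+\gamma(1-\gamma)\tau$. Choose a positive integer $W$ such that $W\Pr(e)P_l$ is an integer for every step $e$, where $l$ is its type. The network has two kinds of nodes.

- Each step $e$ has $W\Pr(e)P_l$ *relay nodes*. There are at most $2nW$ in total.
- Each state has $m$ *state nodes*, where $m|\mathcal X|\ge2nW/\kappa^2$. They form at least half of the network.

For a step $e$ from $\xi$ to $\xi'$, infection travels from $\xi'$ to $\xi$. Each node of $\xi'$ infects each relay of $e$ at rate $1/m$. The relays of $e$ infect each node of $\xi$ at total rate $\Gamma\Pr(e\mid\xi)$, shared equally among them.

All source probabilities are $\eta$, and all row sums are at most $\Gamma\le2$. Multiplying $W$ and $m$ by a constant makes all rates at most $\alpha$. Since $R$ and $\eta$ are constants, the network has polynomial size. Set

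$$k=\lfloor(1+5\gamma)W\tau/L\rfloor.$$

### B.3. The Yes case

Let $\Lambda$ be the good labeling. For a state $\xi=(v,x)$, define its counter $h(\xi)=x_{\Lambda(v)}\in\{0,\dots,L-1\}$.

Protect all relays of a step if one of its two game edges is violated, or if $x_{\Lambda(u)}+z_{\Lambda(u)}\ge L$ as integers. A jump of size $s$ wraps around with probability $s/L$. By (A.3), the number of protected nodes is at most

$$W\big[(1+3\gamma)(1+\gamma)\tau/L+4n\delta_0\big].$$

This number is an integer, so it is at most $k$ for small $\delta_0$.

On every remaining step, $h(\xi')=h(\xi)+z_{\Lambda(u)}$. Given $\xi$, this increment is positive with probability $\tau$. Hence

$$\Gamma\,\mathbb E\big[e^{-\gamma(h(\xi')-h(\xi))};\ e\text{ remains}\mid\xi\big]\le\Gamma\big(1-\tau(1-e^{-\gamma})\big)\le1-\frac{\gamma^2\tau}2.$$

Assign the value

$$q(\xi)=\frac{6\eta}{\gamma^2\tau}\,e^{\gamma(L-h(\xi))}$$

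to the nodes of $\xi$. Assign $\eta+q(\xi')$ to each remaining relay, and 0 to each protected relay. By (2), the right side of (1) at a relay is at most its assigned value. At a node of $\xi$ it is at most

$$3\eta+(1-\gamma^2\tau/2)\,q(\xi)\le q(\xi).$$

These values therefore dominate the least solution. So

$$\mathrm{OPT}\le\eta+\frac{6\eta\,e^{\gamma L}}{\gamma^2\tau}=\eta^{1-\theta-o(1)}.$$

### B.4. The No case

Suppose, for a contradiction, that

$$|S|\le(1-2\gamma)\gamma\tau W\qquad\text{and}\qquad F(S)\le\kappa^2/(8n).\tag{B.1}$$

All nodes of a state $\xi$ have the same argument of $g$ in (1). Let $q(\xi)\in[\eta,1]$ now denote the value of $g$ at that argument.

Call $\xi$ *spoiled* if more than $\kappa m$ of its nodes are protected, or if $q(\xi)>\kappa$. Since $|S|\le W$, the first condition holds for at most a $\kappa/(2n)$ fraction of the states. Every other spoiled state contributes at least $\kappa m/2$ victims, so these form at most a further fraction $4F(S)/\kappa\le\kappa/(2n)$. Thus $\Pr[\xi'\text{ is spoiled}]\le\kappa/n$.

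Let $\chi(e)=0$ if $\xi'$ is spoiled. Otherwise let $\chi(e)$ be the fraction of relays of $e$ that are unprotected. By the choice of the relay counts,

$$\mathbb E[(1-\chi)P_l]\le|S|/W+2\kappa.\tag{B.2}$$

If $\xi'$ is unspoiled, (2) shows that each unprotected relay of $e$ has infection probability at least $(1-\kappa)^2q(\xi')$. The argument of $g$ at $\xi$ is therefore at least

$$t=\Gamma(1-\kappa)^2\,\mathbb E[\chi\,q(\xi')\mid\xi].$$

Since $t\le2\kappa$, a second use of (2) gives

$$q(\xi)\ge\Gamma(1-4\kappa)\,\mathbb E[\chi\,q(\xi')\mid\xi].$$

Let $\varphi$ be $\ln q$ rounded down to a multiple of $\kappa$. Its values lie in a finite set $Y$ that does not depend on the game. Dividing by $q(\xi)$ and averaging gives

$$\mathbb E\big[\chi\,e^{\varphi(\xi')-\varphi(\xi)}\big]\le\frac{e^\kappa}{\Gamma(1-4\kappa)}\le\frac1\Gamma+6\kappa.\tag{B.3}$$

The minimum of two numbers is at most any weighted average of them. So Lemma 7, (B.2) and (B.3) give

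$$1-\kappa\le\frac1\Gamma+8\kappa+(1-2\gamma)\gamma\tau.$$

Since $1/\Gamma\le1-\gamma(1-\gamma)\tau+\gamma^2\tau^2$, this implies $\gamma^2\tau(1-\tau)\le9\kappa$. That contradicts $\kappa=\gamma^2\tau/20$ and $\tau\le1/16$.

Hence every set within the budget of (B.1) has $F(S)>\kappa^2/(8n)=\eta^{o(1)}$. For small $\gamma$ and then small $\eta$, this budget is at least

$$\frac{1-2\gamma}{1+5\gamma}\,\gamma Lk\ \ge\ (\theta-\varepsilon)\,k\ln(1/\eta).$$

This proves Theorem 2. □
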